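# Designing static controllers with a predefined convergence time and a positive delay margin for integrator chains of order $n\neq1,3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless predefined-time controller can avoid a gain that is singular in time only by growing superlinearly in the state. The usual designs then lose global stability under arbitrarily small delays. We show that this loss is avoidable. For a perturbed chain of $n$ integrators with $n\ne1,3$, we construct a time-invariant state feedback, locally Lipschitz away from the origin, that meets any given deadline. The same feedback is globally practically stable under bounded measurement noise and every sufficiently small time-varying delay common to all state components, including aperiodic sampling. No odd feedback has these properties, and none exists for $n=1$. For odd $n$, asymptotically homogeneous feedback is also excluded. We overcome this obstruction with a gain that is periodic in the logarithm of the state amplitude. The case $n=3$ remains open.

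## 1 Introduction

Prescribed-time controllers enforce a deadline with a gain that diverges at the terminal time [15]. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [1] relate this divergence to a loss of uniform stability. They keep the gain bounded by combining it with an autonomous fixed-time controller, such as those of [2,12].

The autonomous controller is superlinear in the state, which causes a different fragility. Levant [10] showed that Euler discretization cannot retain fixed-time stability, and a related obstacle arises for sampled prescribed-time control [5]. Sampled homogeneous controllers can diverge from large initial states [14]. Existing remedies change the implementation. Consistent discretization redesigns the law for a known, constant sampling period [13,14]. Periodic delayed feedback uses a clock and stored measurements [16,17].

We ask whether a single static law can meet the deadline under ideal conditions and remain globally stable under small unknown delays. We prove that it can for $n=2$ and for every $n\ge4$. With a delay bound $h$, our estimate reduces the contribution of the initial state by a factor proportional to $h$ in each deadline period. The final accuracy has the orders familiar from homogeneous sliding modes [9].

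The construction has two ingredients. First, the time-varying gain of [1] is replaced by a function of the state, and superlinear inputs are used only to brake in one direction. An outdated input then brakes too hard, which is harmless. Second, odd orders have a topological obstruction. Periodic feedback is a classical remedy for such obstructions [3], and we obtain its effect without a clock by using the logarithm of the amplitude as time. This step draws on vibrational control [11] and isochron coordinates [4].

Section 2 explains the braking mechanism. Section 3 states the problem, Section 4 proves the obstructions, and Section 5 gives the main result. The gain is constructed in the Appendix.

**Notation.** $J$ is the upper shift matrix, $b_i$ is the $i$-th unit vector, and $b$ is the last one. The symbols $\|\cdot\|$ and $|\cdot|$ denote the maximum and Euclidean norms. We write $z_+=\max\{z,0\}$, and $\operatorname{sat}$ is saturation to $[-1,1]$. Positive constants $c,C$ may change between occurrences, but never depend on the solution, the delay or the noise. Differential inequalities hold almost everywhere.

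## 2 Motivating Example

Under sampling with period $h$, the loop $\dot x=-x^3$ becomes $x^+=(1-hx^2)x$. It diverges whenever $hx^2>2$.

Now consider a double integrator approaching the origin from distance $p>0$ at speed $q>0$:
$$\dot p=-q,\qquad \dot q=-u,\qquad u=\tfrac34\kappa q,\qquad \kappa=q/p .$$
Braking based on this ratio goes back to Lee [8]. Here $\dot\kappa=\kappa^2/4$, so $\kappa=4/(T-t)$ with $T=4p(0)/q(0)$. Thus the state generates a prescribed-time gain.

For an arbitrary input, $B=q^2/p$ satisfies
$$\dot B=\kappa(B-2u).$$
Under the feedback $u=\frac34B$, the quantity $B$ decreases. Earlier inputs are therefore larger than the current one, and applying them makes $B$ decrease faster.

The difficulty is to bring every trajectory into such a braking motion in bounded time, using a feedback that is continuous away from the origin.

## 3 Preliminaries and Problem Statement

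### 3.1 Delayed and sampled solutions

Consider
$$\dot x=Jx+b(u+d),\qquad |d(t)|\le\Delta+\Lambda\|x(t)\|,\qquad x\in\mathbb R^n,\tag{1}$$
with known $\Delta,\Lambda\ge0$. The plant of [1] has $\Lambda=0$. Every controllable single-input linear plant takes the form (1) in suitable coordinates.

A *static controller* is a function $k$ that is locally Lipschitz on $\mathbb R^n\setminus\{0\}$ and bounded near zero. Following Filippov, $k(0)$ denotes the interval between its lower and upper limits at zero.

**Definition 1.** An *$(h,N)$-solution* is a solution of (1) for $t\ge t_0$, with any continuous history on $[t_0-h,t_0]$, such that
$$u(t)\in\operatorname{conv}\{k(x(\sigma)+\nu):\ t-h\le\sigma\le t,\ \|\nu\|\le N\}.\tag{2}$$
The maximum norm of the history is denoted by $\|x_{t_0}\|$.

Model (2) includes input and measurement delays, aperiodic sample-and-hold, and lost or reordered packets, provided the data used are at most $h$ old. All components of a measurement refer to the same instant.

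### 3.2 Problem Statement

**Definition 2.** A static controller is a *predefined-time controller with bound $T_c$* if the origin is Lyapunov stable for $(0,0)$-solutions and all of them vanish for $t\ge t_0+T_c$. It has a *positive delay margin* if, for some $h>0$, all $(h,0)$-solutions are bounded and have a common ultimate bound.

We seek a static controller with both properties.

## 4 Obstructions

In this section $k$ has both properties, and we take $d=0$.

**Proposition 1.** *Either $k(x)$ or $-k(-x)$ is bounded below by $-C(1+\|x\|)$. Moreover, $k$ is not odd, and $n\ge2$.*

*Proof.* Let $M_\pm(r)=\sup_{\|x\|\le r}(\pm k(x))_+$ and $M=\max M_\pm$. Without delay, $\frac d{dt}\|x\|\ge-\|x\|-M(\|x\|)$. Hence
$$\int_1^\infty\frac{dr}{r+M(r)}\le T_c .$$
Since $M$ is nondecreasing, $M(r)/r\to\infty$. For $n=1$, this argument applies to each of $M_\pm$.

Fix $h$ as in Definition 2. By controllability, any two points of the ball of radius $r$ can be joined in time $h/3$ with $|u|\le C_hr$. Suppose $\min M_\pm(r)>C_hr$, and choose $z_\pm$ in that ball with $\pm k(z_\pm)>C_hr$. Join $z_+$, $z_-$ and a point of norm $r$ by an $h$-periodic trajectory. This trajectory satisfies (2), which is impossible for large $r$.

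Thus $\min M_\pm(r)\le C_hr$ for large $r$. The functions $M_\pm$ are continuous and eventually unequal, so the smaller one is eventually always the same. All assertions follow. ∎

In particular, the autonomous auxiliary controllers in the appendix of [1], being odd, have no positive delay margin.

**Proposition 2.** *If $n$ is odd, then $k(rx)/r$ cannot converge as $r\to\infty$, locally uniformly on $\{x_1\ne0\}$, to a locally Lipschitz function.*

*Proof.* Suppose the limit $k_\infty$ exists. It is positively homogeneous, and by Proposition 1 we may assume $k_\infty\ge-C\|x\|$. For $v_\mu=(1,\mu,\dots,\mu^{n-1})^T$, it follows that $k_\infty(v_\mu)>\mu^n$ when $\mu$ is sufficiently negative.

We use the classical degree argument [7]. If $\Phi_t$ is the closed-loop flow, then $(\Phi_t(x)-x)/t$, for $0<t\le T_c$, gives a nonvanishing homotopy on each sphere from the vector field to $-x/T_c$. The field $(x_2,\dots,x_n,k)$ therefore has degree $(-1)^n$. Its degree also equals
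$$\tfrac12(-1)^{n-1}\big(\operatorname{sign}k(rb_1)-\operatorname{sign}k(-rb_1)\big).$$
So $k(rb_1)<0$ for $r>0$, and $k_\infty(v_0)\le0$.

Consequently $k_\infty(v_\mu)=\mu^n$ for some $\mu$. By continuous dependence, $\Phi_t(rv_\mu)/r\to e^{\mu t}v_\mu$ on $[0,T_c]$. This contradicts the deadline. ∎

## 5 Main Result: Static predefined-time controllers with a positive delay margin

**Theorem 1.** *Let $n\notin\{1,3\}$, $T_c>0$ and $\Delta,\Lambda\ge0$. There are a static predefined-time controller for (1) with bound $T_c$, and constants $h_0,N_0,C>0$, with the following properties. Consider any $(h,N)$-solution with $0\le h<h_0$ and $N\ge0$, any integer $j\ge0$, and any $t\ge t_0+jT_c$ in its domain.*

*(a) With the convention $0^0=1$,*
$$\|x(t)\|\le C\Big(1+N^2+(h/h_0)^j\|x_{t_0}\|\Big)^7 .$$

*(b) If $j\ge1$, $N\le N_0$ and $(h/h_0)^j\|x_{t_0}\|\le1$, then*
$$|x_i(t)|\le C\big(h+N^{1/n}\big)^{n+1-i},\qquad i=1,\dots,n .$$

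*In particular, the controller has a positive delay margin.*

The controller does not depend on $h$ or $N$. For small noise, the accuracy in (b) is reached by the original deadline whenever $\|x_{t_0}\|\le h_0/h$. Each further factor $h_0/h$ costs one more period.

### 5.1 A state-dependent gain

For $\lambda\ge5$, define $s_i=b_1^T(J+\lambda I)^{i-1}x$. Then
$$\dot s=(J-\lambda I)s+bv,\qquad v=u+d+b_1^T(J+\lambda I)^nx .\tag{3}$$
For $s\ne0$, put
$$y=(s_1,\dots,s_{n-1}),\qquad q=(-s_n)_+,\qquad \omega=s_n/\|y\|,\qquad g=\max\{1,-\omega\},$$
allowing infinite values when $y=0$.

The following lemma provides a gain $G$ and a distance $r$ from a surface of reference motions. It is proved in the Appendix, and it is the only place where $n\ne3$ is needed.

**Lemma 1.** *Let $n\notin\{1,3\}$. For some $\lambda\ge5$ and $\rho,\gamma,C_0>0$, there are locally Lipschitz functions $G$ and $r\in[0,\rho]$ on $\{y\neq0,\ \omega<3\}$ with the following properties. Write $\mathcal T=\{r<\rho\}$.*

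*(i) $cg\le G\le Cg$. For $\omega\le3/2$, $G\ge\lambda-3/2$. For $\omega\ge3/2$, $G=\lambda-\omega$, and also $\|y\|=s_{n-1}$ in $\mathcal T$. The set $\mathcal T$ contains a conic neighborhood of $(1,2,\dots,2^{n-1})$.*

*(ii) Along (3), if $v\ge0$, then $\dot G\le Cg^2-cgv/\|s\|$.*

*(iii) In $\mathcal T$, $\dot G=a(s)(v_*(s)-v)$, where $cg\le a\|s\|\le Cg$ and $|v_*|\le Cg\|s\|$. If also $\omega\le-2$, then $v_*\ge\frac78gq$.*

*(iv) In $\mathcal T$, $\dot r\le-\gamma Gr+C_0|\dot G|/G$.*

*(v) In $\mathcal T$, the functions $r$, $\ln G$, $\ln a$ and $v_*/(g\|s\|)$ have local Lipschitz constants at most $Cg^{n-1}/\|s\|$.*

### 5.2 The controller

The parameters are chosen in the following order:

1. a large $M$;
2. small $\epsilon_1$, $\delta$, $\alpha$, $\epsilon_0$ and $\epsilon\le1/(2n)$, successively;
3. a large $R_0$.

Let $m(\omega)$ equal $M$ for $\omega\le3/2$ and $2$ for $\omega\ge7/4$. Let $\chi_1(z)$ equal $1$ for $z\le1$ and $0$ for $z\ge2$. Both are affine in between. Define
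$$\hat g=\min\{g,\|s\|^\epsilon\},\qquad Z=\tfrac\epsilon2\ln\|s\|-\ln G,$$
$$F_0=m(\omega)\hat g\|s\|,\qquad F_1=v_*-\alpha\operatorname{sat}(Z-2)\,G^2/a,$$
$$\chi=\chi_1(r/\delta)\,\chi_1\big((\omega-2)/\epsilon_1\big)\,\chi_1(2-Z),$$
with $\chi=0$ outside $\mathcal T$. Set
$$F=\big(1-\chi_1(2\|s\|/R_0)\big)\big((1-\chi)F_0+\chi F_1\big).$$
The controller is
$$k(x)=F(s)+F_{\rm loc}(s)-b_1^T(J+\lambda I)^nx,\tag{4}$$
where $F_{\rm loc}$ is the bounded finite-time controller of Appendix A.2.

The input $F_1$ imposes $\dot G=\alpha\operatorname{sat}(Z-2)G^2$. This is the law $\dot\kappa=\alpha\kappa^2$ of [1], until the gain becomes comparable to $\|s\|^{\epsilon/2}$. It acts alone in the *core*
$$\mathcal C=\{r\le\delta,\ \omega\le2+\epsilon_1,\ Z\ge1\}.$$

The function $F$ is locally Lipschitz and vanishes for $\|s\|\le R_0/2$. Outside that ball, $\chi\ne0$ implies $\hat g=g$. Lemma 1 therefore gives
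$$|F|\le C\hat g\|s\|,\qquad \operatorname{Lip}F\le C\hat g^{\,n}\le C\|s\|^{1/2},\tag{5}$$
$$F\ge\tfrac34\hat gq\quad\text{if }\omega\le-2\text{ and }\|s\|\ge R_0,\tag{6}$$
where $\operatorname{Lip}$ is the local Lipschitz constant.

Let $\|s\|_*=\max\{\|y\|,|s_n|/3\}$. Since $0\le F\le2s_n$ for $\omega\ge3$, and $F\ge0$ for $\omega\le-3$,
$$|v-F(s)|\le\|s\|\quad\Longrightarrow\quad \tfrac d{dt}\|s\|_*\le(3-\lambda)\|s\|_*\le-\|s\|_* .\tag{7}$$

### 5.3 Convergence from large states

**Lemma 2.** *The parameters can be chosen so that, for some $T_1$, no solution of (3) with $|v-F(s)|\le\epsilon_0\|s\|$ remains in $\{\|s\|\ge R_0\}$ for time $T_1$.*

*Proof.* Put $L=\ln(G/(\lambda-2))$. A prime denotes differentiation in the time scale $d\tau=G\,dt$. By (5), $|(\ln\|s\|)'|\le C$, with $C$ independent of $\epsilon$ and $R_0$.

*Step 1: Lyapunov functions.* Assume $\hat g=g$. By (ii), for large $M$ the input $F_0$ gives $L'\le-1$ when $\omega\le3/2$. For $\omega\ge3/2$,
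$$\dot\omega\ge\omega(v/s_n-\omega),\tag{8}$$
with equality in $\mathcal T$. Hence there is $c_1>0$, depending on $\epsilon_1$, such that $F_0$ gives:

- $L'\le-c_1$ when $\omega\le2-\epsilon_1$;
- $|L|'\le0$ in $\mathcal T$;
- $|L|'\le-c_1$ in $\mathcal T$ when $|\omega-2|\ge\epsilon_1$.

Take $2\delta<\rho$ and $\alpha\le\min\{c_1,\epsilon_1,\gamma\delta/(12C_0)\}$. For small $\epsilon_0$, the input error weakens these bounds, and the identity $L'=\alpha\operatorname{sat}(Z-2)$ for $F_1$, by at most $\alpha/2$.

In $\mathcal T$, the function $U=r+2C_0|L|$ satisfies, by (iv),
$$U'\le-\gamma r+C_0\big(|L'|+2|L|'\big).$$
Here $|L|'\le2\alpha$, and $z\mapsto|z|+2z$ is increasing. Thus $U'\le-\gamma\delta/2$ if $r\ge\delta$.

If $r<\delta$ and $s\notin\mathcal C$, then $Z<1$ or $\omega>2+\epsilon_1$. For large $R_0$, both $F_0$ and $F_1$ then decrease $|L|$ at rate at least $\alpha$, so $U'\le-C_0\alpha/2$. With $U_\delta=\min\{r,2\delta\}+2C_0L$, we obtain
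$$U'\le-c_2\ \text{ in }\mathcal T\setminus\mathcal C,\qquad U_\delta'\le-c_2\ \text{ in }\{\omega\le2-\epsilon_1\}\setminus\mathcal C .\tag{9}$$
The constant $c_2$ is independent of $\epsilon$ and $R_0$.

*Step 2: the core.* In any region $g\ge c\|s\|^{\epsilon/2}$, for large $R_0$, we have $\|s\|=q$, and (6) gives
$$\dot q\le-cq^{1+\epsilon/2}.\tag{10}$$
A solution with $\|s\|\ge R_0$ can stay there only for a bounded time.

The core is forward invariant while $\|s\|\ge R_0$. Indeed, $r'<0$ at $r=\delta$, and $L'>0$ at $\omega=2+\epsilon_1$. At $Z=1$ we have $Z'\ge\alpha/2-C\epsilon>0$, for small $\epsilon$.

Within the core, $Z\ge3$ implies $\dot G\ge\alpha G^2/2$ and $Z'<0$. Since $\|s\|$ stays bounded by (7), the solution reaches $Z\le3$ in bounded time and stays there. Then (10) applies. It remains to bound the time before entering the core.

*Step 3: reaching $\omega\ge2-\epsilon_1$.* By (10), after a bounded time we have $g\le\|s\|^{\epsilon/2}$. Start $\tau$ at that instant. As long as $\omega\le2-\epsilon_1$ and $\hat g=g$, inequality (9) gives
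$$g(\tau)\le Ce^{-c\tau}g(0),\qquad\text{while}\qquad \|s(\tau)\|\ge e^{-C\tau}\|s(0)\| .$$
For small $\epsilon$ and large $R_0$, it follows that $g\le C\|s\|^{\epsilon/2}<\|s\|^\epsilon$. So $\hat g=g$ persists. Moreover,
$$\tfrac d{dt}e^{-U_\delta/(2C_0)}\ge cGe^{-L}\ge c,\qquad e^{-U_\delta/(2C_0)}\le1 .$$
This stage therefore has bounded duration.

*Step 4: entering the core.* Take $\delta$ small relative to $\epsilon_1$. By (9), once $\omega\ge2-\epsilon_1$, the solution keeps $\omega\ge2-2\epsilon_1$ until it enters the core. In this region $F_0=2s_n$. By (8), $F_1=(2+O(\epsilon_1))s_n$ wherever $\chi\ne0$. Hence $\pi=y/s_n$ satisfies, in dimension $n-1$,
$$\dot\pi=(J-2I)\pi+b+O(\epsilon_1).$$
After a bounded time, $\pi$ stays within $O(\epsilon_1)$ of $(2^{1-n},\dots,2^{-1})$. For small $\epsilon_1$, the solution then stays in $\mathcal T$ with $U$ bounded. By (9), it enters the core in bounded time. ∎

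### 5.4 Outdated measurements

We now take $|d|\le\epsilon_*(1+\|s\|)$, with $\epsilon_*>0$ small. The general case will follow by rescaling time. For a constant $E_0\ge1$, define
$$E=E_0(1+N^2),\qquad R=\|s\|+E,\qquad p=\|y\|+E,$$
$$\theta=p/q\in(0,\infty],\qquad B=\min\{q^2/p,\ q^{1+\epsilon}\}.$$
Distinguishing the cases $\|y\|\ge E$, $\ \|y\|<E\le q^{1-\epsilon}/2$, and $q^{1-\epsilon}<2E$ gives
$$\hat g\|s\|\le\|s\|+2B+4E^2 .\tag{11}$$
By (5), noise changes $F$ by at most $CN(\|s\|+N)^{1/2}\le CR$. Thus, for $\|\nu\|\le N$,
$$\tfrac34B-CR\le k(x+\nu)\le C(B+R+E^2),\qquad |\dot s_n-u|\le CR,\tag{12}$$
with $C$ independent of $E_0$.

Choose $\theta_0$ small and set $E_0=\theta_0^{-1/\epsilon}$. If $\theta\le\theta_0$, then $R\le2q\le2\theta_0B$. We may therefore arrange that
$$\theta\le\theta_0\quad\Longrightarrow\quad k(x+\nu)\ge0.7B,\quad |\dot s_n-u|\le0.01B,\quad \dot p\ge-1.1q .\tag{13}$$

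Call a time *exposed* if $\theta\ge\theta_0$, and *deep* if $\theta\le\theta_0/2$. The next lemma recovers the mechanism of Section 2 after a short transient, whatever the initial history.

**Lemma 3.** *Let $h>0$ be sufficiently small. For an $(h,N)$-solution, put $H_0=2\max_{[t_0-h,t_0]}R$. There is $t_2\in[t_0,\,t_0+Ch\ln H_0]$ such that $R+B\le CH_0^6$ up to time $t_2$, and*
$$\dot B\le0,\qquad \dot q\le-B/2\qquad\text{at deep times }t\ge t_2 .\tag{14}$$

*Proof. Step 1: bounding negative inputs.* Let $S=p+(s_n)_+$. Let $A(t)$ be the maximum of $S$ over exposed times in $[t-h,t]$, or zero if there are none. We have $S\le2R$, and $R\le CS$ when $\theta\ge\theta_0/2$. By (12) and (13),
$$\dot s_n\ge-C(A+R).$$
Whenever $A\le5S$, it follows that
$$\dot S\ge-CR,\qquad\text{and}\qquad \dot q\le Cq,\quad\dot\theta\ge-C\quad\text{if }\theta\le1 .\tag{15}$$

Let $t_1$ be the first exposed time $t\ge t_0$ with $S(t)\ge H_02^{-(t-t_0)/h}$. If none occurs by $t_0+h(1+\log_2H_0)$, take that time as $t_1$. In the first case $A(t_1)\le2S(t_1)$. In the second case $A(t_1)=0$, because $S\ge1$.

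Before $t_1$ we have $A\le H_0$. At exposed times $R\le CH_0$, and at other times $\dot q\le C(H_0+q)$. For small $h$, this yields
$$R\le CH_0e^{C(t_1-t_0)}\le CH_0^2\quad\text{up to time }t_1 .$$

We claim that $A\le5S$ from $t_1$ on. Suppose this holds on $[t_1,t]$. If $\sigma\in[t_1,t]$ is exposed and $t-\sigma\le h$, then (15) keeps $\theta\ge\theta_0/2$ on $[\sigma,t]$. Hence $\dot S\ge-CS$ there, and $S(\sigma)\le2S(t)$. An exposed $\sigma\in[t-h,t_1]$ can exist only in the first case above, and then $S(\sigma)\le2S(t_1)\le4S(t)$.

Thus $A(t)\le4S(t)$. Since $A$ is upper semicontinuous and $S$ is positive and continuous, the claim follows by continuation. So (15) holds from $t_1$ on.

*Step 2: the braking inequality.* If $t\ge t_1+h$ is deep, then (15) gives $\theta\le\theta_0$ throughout $[t-h,t]$. Put
$$Q(t)=B(t)\big/\min_{[t-h,t]}B .$$
If $Q(t)\le1.12$, then (13) gives $\dot q\le-0.6B$. On the branch $B=q^2/p$,
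$$\dot B\le\frac qp(-1.2B+1.1B)\le0 .$$
On the other branch, $B$ decreases with $q$. Hence (14) holds, and the condition $Q\le1.1$ persists throughout any interval of deep times.

This condition holds whenever $t\ge t_1+h$ and $\theta(t)=\theta_0/2$. Indeed, (15) gives $q(t)\le(1+Ch)q(\sigma)$ and $\theta(\sigma)\le(1+Ch)\theta(t)$ for $\sigma\in[t-h,t]$, and $B=\min\{q/\theta,q^{1+\epsilon}\}$.

Let $t_2$ be the first time at or after $t_1+h$ at which $\theta\ge\theta_0/2$ or $Q\le1.1$. Then (14) holds from $t_2$ on.

*Step 3: the transient.* On $[t_1,t_1+h]$, deep times satisfy $B\le q^2\le CH_0^4$ by (15). Other times satisfy $B\le CR$. By (12) and Gronwall's inequality, $R+B\le CH_0^4$ there.

If $t_2>t_1+h$, then $\theta\le\theta_0$ on $[t_1,t_2]$. Therefore
$$1\le B(t)\le q(t)^2\le CH_0^4e^{C(t-t_1)} .$$
Iterating $Q>1.1$ backward gives $B(t)\ge1.1^{(t-t_1)/h-1}$ for $t_1+h\le t<t_2$. For small $h$, these estimates imply $t_2-t_1\le Ch\ln H_0$ and $R+B\le CH_0^6$. ∎

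### 5.5 Proof of Theorem 1

It suffices to prove the theorem for $|d|\le\epsilon_*(1+\|s\|)$ and some deadline $T$. Indeed, the substitution $x_i(t)=\upsilon^{i-1}\tilde x_i(\upsilon t)$, $u=\upsilon^n\tilde u$, with $\upsilon\ge1$, gives
$$|\tilde d|\le\Delta\upsilon^{-n}+\Lambda\upsilon^{-1}\|\tilde x\| .$$
It multiplies the delay bound by $\upsilon$ and does not increase the noise or the initial norm. Choose $\upsilon\ge T/T_c$ sufficiently large.

We may also assume $h>0$. A $(0,N)$-solution, extended constantly into the past, is an $(h,N)$-solution for every $h>0$, so we can pass to the limit.

*Step 1: growth.* Let $H(t)=\max_{[t-h,t]}(R+B)$, and fix $t_a\ge t_2$. Let $B_1=B$ during the interval of deep times starting at $t_a$, if there is one, and $B_1=0$ afterwards. By (14), $B_1$ is nonincreasing and $\int B_1\,dt\le2R(t_a)$. Every later deep interval begins with $B\le CR$. Hence
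$$B(t)\le B_1(t)+C\max_{[t_a,t]}R .$$
Integrating (3), using (12), gives
$$\max_{[t_a,t]}R\le C\big(R(t_a)+hH(t_a)\big)+C\int_{t_a}^t\Big(\max_{[t_a,\sigma]}R+E^2\Big)d\sigma .$$
Also $B_1(t)\le2R(t_a)/(t-t_a)$. Gronwall's inequality now yields
$$H(t)\le Ce^{C(t-t_a)}\big(H(t_a)+E^2\big),\qquad t\ge t_a,\tag{16}$$
$$H(t)\le Ce^{C(t-t_a)}\big(R(t_a)+hH(t_a)+E^2\big),\qquad t\ge t_a+1.\tag{17}$$

*Step 2: contraction.* Put
$$T_2=T_1+2,\qquad \bar H=H(t_a)+E^2,\qquad \varepsilon=C_1h^{1/(n+1)},$$
with $C_1$ large and $h$ small enough that $\varepsilon\le1$. By (16), both $H$ and $\|\dot s\|$ are at most $C\bar H$ on $[t_a,t_a+T_2]$.

Suppose $\|s\|\ge\varepsilon\bar H+C_1E$ throughout $[t_a+1,t_a+1+T_1]$. At such times, (11) gives $\hat g\le C/\varepsilon$, and
$$\|s(\sigma)-s(t)\|\le C(h/\varepsilon)\|s(t)\|,\qquad \sigma\in[t-h,t].$$
Along the segment between these states, $1/\hat g$ changes by at most $Ch/\varepsilon$, which is small relative to $\varepsilon$. Thus (5) gives
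$$|F(s(\sigma))-F(s(t))|\le Ch\varepsilon^{-n-1}\|s(t)\|=CC_1^{-n-1}\|s(t)\| .$$
Noise, $F_{\rm loc}$ and the error in the linear term of (4) contribute at most $CC_1^{-1/2}\|s(t)\|$. For large $C_1$ and small $\epsilon_*$, we obtain $|v-F(s)|\le\epsilon_0\|s\|$. This contradicts Lemma 2.

Hence $R\le\varepsilon\bar H+CE$ at some time in that interval. Applying (17) from that time gives
$$H(t_a+T_2)\le\varsigma H(t_a)+CE^2,\qquad \varsigma=C_2h^{1/(n+1)},\quad C_2\ge1 .\tag{18}$$

*Step 3: assertion (a).* Choose $h_0$ so small that $\varsigma\le\frac12(h/h_0)^{1/(n+1)}$ and
$$\varsigma^{-(t_2-t_0)/T_2}\le H_0^{\,Ch\ln(1/h)}\le H_0\qquad\text{for }0<h<h_0 .$$
Lemma 3, (16) and (18) give $H\le CH_0^6$ at all times. They also give, for integers $l\ge0$,
$$H(t)\le C\varsigma^lH_0^7+CE^2\qquad\text{if }t\ge t_0+(l+1)T_2 .$$
Take $l=7(n+1)j$ and use $H_0\le C(\|x_{t_0}\|+E)$. This proves (a) with period $T_3=(7n+8)T_2$, and hence with every longer period.

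*Step 4: assertion (b).* Take $N_0\le1$. Under the hypotheses of (b), the state is bounded by a fixed constant from $t_0+jT_3$ on. After two more delay intervals, every measurement used differs from $s(t)$ by at most $C(h+N)$.

Let $R_1=2\sup|F_{\rm loc}|+2$, and require $R_0\ge8R_1$. For small $h_0$, $N_0$ and $\epsilon_*$, implication (7) applies when $\|s\|_*\ge R_1$. The solution therefore reaches $\{\|s\|_*\le R_1\}$ in bounded time and stays there. In this set $F$ vanishes at all measurements used.

Let $V=V(s(t))$ be the Lyapunov function of Appendix A.2. It is bounded on this set, and $|s_i|\le CV^{n+1-i}$. Since $\dot s_n$ is bounded, descending induction in (3) gives
$$|s_i(\sigma)-s_i(t)|\le Ch(V+h)^{n-i},\qquad \sigma\in[t-h,t].$$
If $V\ge C_3(h+N^{1/n})$, the total measurement error in $s_i$ is therefore at most $CV^{n+1-i}/C_3$.

The function $F_{\rm loc}$ is invariant under the corresponding weighted dilation and uniformly continuous near $\{V=1\}$. So $|v-F_{\rm loc}(s)|$ is as small as required when $C_3$ is large and $h_0,N_0,\epsilon_*$ are small. By (22), $\dot V\le-1/2$.

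After a bounded total additional time $T_4$, we have $V\le C_3(h+N^{1/n})$ permanently. The map from $s$ to $x$ is lower triangular, so (b) follows with $T=T_3+T_4$.

Finally, (b) gives the exact deadline when $h=N=0$, and (22) gives Lyapunov stability. ∎

## 6 Conclusion

For $n=2$ and every $n\ge4$, an exact deadline and global robustness to small delays and sampling can be achieved by one static controller. Such a controller must be asymmetric. In odd orders it also cannot be asymptotically homogeneous, and a gain periodic in the logarithm of the amplitude resolves this obstruction.

Order one is impossible. For order three we have neither a construction nor an impossibility proof beyond Section 4. The constants have not been optimized, and the margin provided by the proof may be very small. Different delays in different state components are not covered.

## Appendix

### A.1 Proof of Lemma 1

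For $n=2$, take $G=\lambda-\omega$, with $r=0$ for $s_1>0$ and $r=\rho$ for $s_1<0$. Then $a=1/s_1$ and $v_*=\omega^2s_1$, and all properties follow directly. Assume from now on that $n\ge4$.

**Step 1: reference motions.** For even $n$, put $\varphi\equiv0$. For odd $n$, put $\varphi(\mu)=\varphi_0(\mu/\epsilon_2)$. Here $\varphi_0$ is smooth, equals $\pi$ on $(-\infty,-1]$, equals $0$ on $[1,\infty)$, and has negative derivative in between.

For $\mu\le4$ and $\kappa=\lambda-\mu$, consider the motions of the chain given by
$$x_1=e^{-\tau}\big(\cos\varphi+\sin\varphi\,\cos(\tau/\lambda)\big),\qquad \tau=\kappa t .$$
Their states form a surface $\mathcal Z$, parametrized by $(\kappa,\tau)$. With $\phi=\tau/\lambda$, it is given by
$$s_i=e^{-\tau}Y_i,\qquad Y_i=\mu^{i-1}\cos\varphi+\operatorname{Re}\big[(\mu+\mathrm i\kappa/\lambda)^{i-1}e^{\mathrm i\phi}\big]\sin\varphi .$$
We claim that its projection to the $y$-space is embedded for small $\epsilon_2$ and large $\lambda$. For even $n$, this holds because $s_1$ and $s_2/s_1$ determine the parameters.

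For odd $n$, let $Y=(Y_1,\dots,Y_{n-1})$, and first replace $\kappa/\lambda$ by $1$. Fix $\phi$ and move $(\mu,\varphi)$ along the broken path
$$(4,0)\to(0,0)\to(0,\pi)\to(-4,\pi).$$
The direction $Y/|Y|$ traces an arc of $(1,\mu,\mu^2,\dots)$, a half circle from $b_1$ to $-b_1$, and an arc of $-(1,\mu,\mu^2,\dots)$. The half circle passes through the direction of
$$Y^\circ=(\cos\phi,-\sin\phi,-\cos\phi,\sin\phi,\dots).$$

These pieces meet only at their junctions. Indeed, $Y_2+Y_4$ vanishes on the half circle, but only at $\mu=0$ on the arcs. At the junctions, $(\mu,\varphi)\mapsto Y/|Y|$ is an immersion, because $b_1,b_2,Y^\circ$ are independent. Rounding the path to the graph of $\varphi$ therefore gives an embedded curve for small $\epsilon_2$, uniformly in $\phi$.

As $\lambda\to\infty$, the map
$$(\mu,\phi)\mapsto\big(y/|y|,\ -\lambda^{-1}\ln|y|\bmod2\pi\big)$$
converges in $C^1$ on $[-4,4]\times\mathbb R/2\pi\mathbb Z$ to the embedding $(Y/|Y|,\phi)$. It is thus an embedding for large $\lambda$. The remaining part, $\mu<-4$, continues the last arc. It avoids the rounded half circle, since $|y_{n-1}+y_{n-3}|\ge\|y\|$ on that part, whereas this sum vanishes on the half circle. This proves the claim.

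For either parity, $\omega=\mu$ on $\mathcal Z$ when $|\mu|\ge1$. Since $Y_n=-Y_{n-2}$ on the half circle, we may also assume $|\omega|\le5/4$ when $|\mu|\le1$. Fix $\lambda$.

**Step 2: transverse dynamics.** Near $\mathcal Z$, use coordinates
$$x=e^{-\tau}\operatorname{diag}(1,\kappa,\dots,\kappa^{n-1})\,(x^\circ+W\eta+bw),\qquad \eta\in\mathbb R^{n-3}.$$
Here $x^\circ(\kappa,\tau)$ is the scaled reference state. The matrix $W(\kappa,\tau)$ has zero last row, and its columns complement the scaled tangent plane of the projected surface.

Both $x^\circ$ and $W$ can be taken periodic in $\tau$ and constant for large $\kappa$. For $W$, extend a constant frame from the end of the parameter cylinder. All coefficients chosen below will likewise be periodic in $\tau$ and independent of $\kappa$ for large $\kappa$. This makes the neighborhoods and estimates uniform.

Let $\ell=\ln\kappa$, and let a prime now denote $\kappa^{-1}d/dt$. The set $\eta=w=0$ consists of exact motions with constant $\ell$. Hence $\tau'=1+O(|\eta|+|w|)$ and, up to quadratic terms in $(\eta,w)$,
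$$\ell'=\mathbf c^T\eta+c_0w,\qquad \eta'=\mathbf A\eta+\mathbf b\,w .\tag{19}$$

For fixed $\kappa$, this periodic linear system is a quotient of the variational equation of $(x_1,\dots,x_{n-1})$, with $x_n$ as input. That equation is itself an integrator chain, with state $\xi\in\mathbb R^{n-1}$. Therefore (19) is controllable on every interval.

There is a smooth periodic gain $w=K\eta$ that stabilizes $\eta$ uniformly in $\kappa$. To obtain it, let $\Phi$ be the transition matrix of $\mathbf A$ and use a weighted Gramian, as in [6]:
$$X(\tau)=\int_\tau^\infty e^{-a_0(\sigma-\tau)}\Phi(\tau,\sigma)\mathbf b\mathbf b^T\Phi(\tau,\sigma)^Td\sigma,\qquad K=-\mathbf b^TX^{-1}.$$
For large $a_0$, the integral converges, $X\succ0$, and
$$-\partial_\tau X+(\mathbf A+\mathbf bK)X+X(\mathbf A+\mathbf bK)^T\prec0 .\tag{20}$$

For $\mu>1$, another stabilizing choice is the linearization of $s_n=s_{n-1}^2/s_{n-2}$. This law keeps $s_{n-1}/s_{n-2}=\mu$ constant, and the lower ratios $s_i/s_{n-2}$ converge exponentially. Since (20) is linear in $(X,KX)$, a partition of unity in $\kappa$ lets us use this choice for $\mu\ge9/8$.

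For a stabilizing $K$, let $\psi$ be the unique periodic solution of
$$\partial_\tau\psi+(\mathbf A+\mathbf bK)^T\psi+\mathbf c+c_0K^T=0 .$$
Along (19),
$$(\ell+\psi^T\eta)'=\beta\,(w-K\eta),\qquad \beta=c_0+\psi^T\mathbf b .\tag{21}$$
Thus $\beta(\kappa,\tau)$ is the eventual change in $\ell$ caused by a unit input impulse at phase $\tau$.

**Step 3: the sign of the impulse response.** We choose $K$ so that, for every $\kappa$, the function $\beta(\kappa,\cdot)$ is negative somewhere.

For the special choice at $\mu\ge9/8$, it is negative everywhere. A positive impulse in $s_n$ increases the conserved ratio $s_{n-1}/s_{n-2}$ and so decreases $\kappa$.

For $n=4$, the sign is also automatic. We may take $\mu=s_2/s_1$ as the parameter and $\dot\mu$, suitably scaled, as the scalar transverse coordinate. A positive impulse makes $\dot\mu$ positive, and a scalar linear equation preserves its sign.

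Now let $n\ge5$ and fix $\kappa$. By controllability, $\mathbf b(\tau_1)\ne0$ for some $\tau_1$. Start the variational chain from the state created by a unit impulse at $\tau_1$, and apply polynomial inputs of degree at most $n-2$. For each $\tau>\tau_1$, the map from the coefficients of the polynomial to $\xi(\tau)$ is an affine bijection of $\mathbb R^{n-1}$.

The condition $\eta(\tau)=0$ restricts $\xi(\tau)$ to a plane. The polynomials for which this happens at some $\tau\in(\tau_1,\tau_1+1]$ thus form a smooth image of a three-dimensional manifold. Since $n-1\ge4$, they have measure zero.

The polynomials for which the variation of $\ell+\psi^T\eta$ is negative at $\tau_1+1$ form an open half-space. Choose one for which $\eta$ never vanishes. Along the resulting trajectory, adding
$$(w-K\eta)\,\eta^T/|\eta|^2$$
to $K$ on $[\tau_1,\tau_1+1]$ makes that trajectory a closed-loop solution. Its eventual change in $\ell$ is negative. This remains true after approximating the addition in $L^1$ by a smooth compactly supported one, and it remains true for nearby $\kappa$.

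Finitely many such parameter neighborhoods cover $\mu\le9/8$, because the coefficients do not depend on large $\kappa$. Multiply the corresponding additions by cutoffs in $\kappa$. Choose these to vanish for $\mu\ge6/5$, with at least one equal to $1$ at every $\mu\le9/8$.

Shift the additions by whole periods until the gaps between their supports exceed $\Gamma$, and repeat the pattern periodically with the same minimum gap. Each addition has a bounded effect on the transition matrix, while each gap contracts $\eta$ by $Ce^{-c\Gamma}$. For large $\Gamma$, the new gain is stabilizing. Later additions alter each negative response constructed above by only $O(e^{-c\Gamma})$. The sign condition follows.

**Step 4: the gain near $\mathcal Z$.** Recompute $\psi$ and $\beta$ for the new gain. Choose a smooth periodic $f(\kappa,\tau)>0$ such that $\beta f$ has negative mean for every $\kappa$. Locally in $\kappa$, concentrate $f$ where $\beta<0$, and then use a partition of unity. Define
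$$\tilde\kappa=\kappa e^{\psi^T\eta},\qquad z=(w-K\eta)/f,\qquad G=\tilde\kappa(1-z).$$
For $\mu\ge5/4$, use instead
$$\tilde\kappa=\lambda-\frac{s_{n-1}}{s_{n-2}},\qquad z=\frac{s_n-s_{n-1}^2/s_{n-2}}{\tilde\kappa\,s_{n-1}},$$
which gives $G=\lambda-\omega$. With the corresponding choice of $f$, the two definitions agree to first order on $\mathcal Z$. They can therefore be joined in $6/5<\mu<5/4$ without changing the linearization.

Put $\zeta=(\eta,z)$. Equations (19) and (21) give
$$\eta'=(\mathbf A+\mathbf bK)\eta+\mathbf bfz+O(|\zeta|^2),\qquad z'=\beta fz+O\big(|\zeta|^2+|(\ln G)'|\big).$$
The linear part is triangular and uniformly exponentially stable. Let $P(\kappa,\tau)$ be its periodic Lyapunov matrix. Define $r=\min\{(\zeta^TP\zeta)^{1/2},\rho\}$ near $\mathcal Z$, and $r=\rho$ elsewhere.

Since $\ell'$ and $\tau'-1$ are $O(|\zeta|)$, their effect on the derivative of $\zeta^TP\zeta$ is cubic. For small $\rho$, this proves (iv).

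In this neighborhood, $g$ and $G$ are comparable to $\kappa$, and $\|s\|$ is comparable to $e^{-\tau}\kappa^{n-1}$. The function $G$ is affine in $s_n$, with $a=-\partial_{s_n}G$ comparable to $g/\|s\|$. The input $v_*$ that keeps $G$ constant is $e^{-\tau}\kappa^n$ times a bounded, uniformly Lipschitz function of $(\ell,\tau,\eta,w)$. On $\mathcal Z$, for $\mu\le-1$, it equals $\mu s_n=gq$. Decreasing $\rho$ gives (iii).

The coordinates $(\ell,\tau,\eta,w)$ have gradients $O(e^\tau)=O(g^{n-1}/\|s\|)$, which gives (v).

**Step 5: extension of $G$.** Put $\Omega=\lambda-G$. It already equals $\omega$ for $\mu\ge5/4$. For $\mu\le4/3$, fix $y$ near the projected surface, and let $\omega_0$ be the value of $\omega$ at the corresponding reference point. Set
$$\omega_-=2\omega_0-6,\qquad \omega_+=\min\{3/2,\ 3+\omega_0/2\}.$$
Both $\mu$ and $\omega_0$ lie between these numbers, at distances from them comparable to $\kappa$.

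On the line through $y$ parallel to $b$, retain $\Omega$ for $|z|$ below a small fixed bound. Set $\Omega=\omega$ outside $[\omega_-,\omega_+]$, and interpolate affinely on the two remaining intervals. The slopes $\partial\Omega/\partial\omega$ are bounded above and below by positive constants. Finally, interpolate with $\omega$ using a cutoff in $\eta$, which does not depend on $s_n$. Decrease $\rho$ so that $G$ is unchanged in $\mathcal T$.

The extended $G=\lambda-\Omega$ satisfies (i), and $\partial_{s_n}G\le-c/\|y\|\le-cg/\|s\|$. Along the drift of (3), the derivative of $\omega$ is $O(g^2)$. The same holds for $\Omega-\omega$: on its support it is $\kappa$ times a bounded, uniformly Lipschitz function of coordinates moving at speed $O(\kappa)$, and $\kappa$ is comparable to $g$. This proves (ii). ∎

### A.2 The local controller

We use the following special case of [14, Theorems 1 and 3].

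**Theorem 2.** *Let $D=\operatorname{diag}(n,\dots,1)$. There are $P\succ0$ and a row vector $K_0$ such that*
$$PD+DP\succ0,\qquad P(J+bK_0)+(J+bK_0)^TP=-(PD+DP).$$
*The relations*
$$\bar s^TP\bar s=1,\qquad \bar s=\operatorname{diag}(V^{-n},\dots,V^{-1})s,\qquad V(0)=0$$
*define a continuous positive definite function $V(s)$, smooth away from zero.*

Set $F_{\rm loc}(s)=K_0\bar s$. This function is bounded and invariant under the dilations $s_i\mapsto a^{n+1-i}s_i$, $a>0$. Differentiating $\bar s^TP\bar s=1$ along (3) gives
$$\dot V=\frac{\bar s^TP(J\bar s+bv)-\lambda V}{\bar s^TPD\bar s}\le-1+C|v-F_{\rm loc}(s)|,\qquad s\ne0 .\tag{22}$$
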